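# A Value-Function Proof of the Complexity Bounds for LLM-Embedded Simulation Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a large language model (LLM) chooses discrete actions inside a simulator, finite-difference gradient estimates are noisy because the two perturbed runs may act differently. Jin and Gao (2026) analyze four estimators for this setting. They show that first-switch conditioning lowers the replication bound for projected stochastic approximation from $O(d^3\epsilon^{-3})$ to $O(d^2\epsilon^{-2})$, with maximal coupling in between. We give a simpler, self-contained proof. The difference of the two systems' value functions is a martingale under every coupling of their actions, and telescoping this difference gives the mean of all four estimators without computing the law of any trajectory. One second-moment estimate and one descent inequality complete the argument. We keep the original estimators and assumptions and recover the original bias and variance constants. The proof also allows twice the step size and covers Hölder pre-switch stability.

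## 1 Introduction

An operational simulator can delegate the decisions of its customers or users to an LLM. Such a simulator generally cannot be differentiated, so policy search relies on comparing runs at nearby policies. If the two runs take different actions at some event, their losses may differ by a constant. Division by a small perturbation radius then makes this *action switch* a large source of noise.

Jin and Gao (2026) study four versions of coordinate-wise gradient estimation (CGE) for this problem. The paired actions are drawn independently in I-CGE and from a maximal coupling in MS-CGE. The first-switch estimator FS-CGE and its impact-aware variant IA-FS-CGE take a weighted combination of a run without switches and a run with a forced switch. The analysis leads to their Theorem 4, which bounds the replications needed to find an $\epsilon$-stationary policy in dimension $d$ with each estimator.

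Their proof works with trajectory laws. An induction shows that maximal coupling preserves the law of each history. A calculation of prefix probabilities then identifies the weighted first-switch mixture with the maximally coupled law, and a change of measure transfers the stability assumption between the two. The impact-aware estimator is reduced to the first-switch estimator. Variance bounds and batch sizes are then derived estimator by estimator.

The complexity theorem needs only a mean and a second-moment bound, and the mean can be found directly. Let $V$ be the expected final loss of one perturbed system minus that of the other, given their current histories. Each of these two terms depends on one system alone, so $V$ equals its own one-step average under any coupling. The first-switch weights arise from applying this averaging identity along the run without switches.

This note makes three contributions.

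- We obtain the means of all four estimators from one recursion for $V$ (Lemma A.1). It replaces the marginal-law lemma, the prefix-probability decomposition, and the separate treatment of impact-aware selection.
- We prove a single bias–variance bound (Theorem 1) that contains Theorems 1 and 3 and Corollary 1 of Jin and Gao, with their constants. Their Theorem 2 is no longer an intermediate step, although the same recursion proves it (Proposition 1).
- We prove their complexity theorem with one descent inequality and one choice of parameters (Theorem 2). The result holds for step sizes up to $1/L_J$ rather than $1/(2L_J)$, and for every stability exponent $0<\alpha\le1$ rather than only $\alpha=1$.

**Related work.** The model, estimators, assumptions, and target bounds are those of Jin and Gao (2026), whose proof is the only earlier one we know. Luo and Yu (2026, Section 4.1) use the same survival-weighted branching construction to measure disagreement between language-model continuations. In their setting the no-switch loss is zero, and their unbiasedness proof also uses prefix probabilities. Related constructions include coupled finite differences (Anderson 2012), conditional Monte Carlo (Fu and Hu 1997), conditioning on one-step survival (Glasserman and Staum 2001), and stratification by the time of divergence (Arya et al. 2026).

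Telescoping a value function along a trajectory is a standard device. It underlies the performance-difference lemma of Kakade and Langford (2002). Similar representations appear in measure-valued differentiation (Heidergott and Vázquez-Abad 2008) and in sensitivity analysis for reaction networks (Gupta and Khammash 2013). We apply this device to the survival-weighted run of Jin and Gao.

The optimization argument follows the mini-batch framework of Ghadimi et al. (2016). The idea of comparing a noisy projected step directly with the exact one is taken from Reddi et al. (2016) and Li and Li (2018). We prove the version we need and claim no novelty for that technique.

Sections 2 and 3 describe the simulator and the estimators. Section 4 states the results and compares the two proofs, and Section 5 concludes. Appendix A contains all proofs.

## 2 Problem Formulation

*Notation.* The Euclidean norm is $\|\cdot\|$, the $j$th unit vector is $\mathbf e_j$, and $\Pi_\Theta$ is the projection onto $\Theta$. A *word* is a finite sequence of actions. We write $|x|$ for the length of a word $x$, $xa$ for its extension by an action $a$, and $\emptyset$ for the empty word.

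Policies lie in a nonempty closed convex set $\Theta\subseteq\mathbb R^d$. A simulation has $m$ behavioral events and a finite action set $\mathcal A$. It first draws the physical randomness $\xi$, whose law does not depend on the policy. Under policy $\theta$, after past actions $x$ with $|x|<m$, it draws the next action from a distribution $p^\theta(\cdot\mid x,\xi)$. The completed word $X\in\mathcal A^m$ incurs an integrable loss $L(\theta,\xi,X)$, and the objective is
$$
J(\theta)=\mathbb E[L(\theta,\xi,X)].
$$

**Assumption 1.** For some $c_0>0$ and $L_J>0$, the simulator is defined on the closed $c_0$-neighborhood of $\Theta$, and $\nabla J$ is $L_J$-Lipschitz there.

This neighborhood is convex, so any two of its points satisfy the Taylor bound
$$
\bigl|J(\theta')-J(\theta)-\langle\nabla J(\theta),\theta'-\theta\rangle\bigr|\le\frac{L_J}{2}\|\theta'-\theta\|^2. \tag{1}
$$

**Remark.** This is the model of Jin and Gao in shorter notation. Given $\theta$ and $\xi$, their physical state, history, and LLM context are determined by the past actions. An inactive event puts all its mass on a null action in $\mathcal A$. The softmax form of their action probabilities plays no role in the proofs.

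## 3 Gradient Estimation

Fix $\theta\in\Theta$, a coordinate $j$, and a radius $0<c\le c_0$. Two systems run at the policies $\theta\pm c\mathbf e_j$ with the same $\xi$. Suppressing $\xi$, we write $p^\pm(\cdot\mid x)$ for their action distributions and $L^\pm(x)$ for their losses. One replication of each estimator returns a random variable $G$ that estimates
$$
D_{j,c}J(\theta)=\frac{J(\theta+c\mathbf e_j)-J(\theta-c\mathbf e_j)}{2c}.
$$
Let $\widehat G_{j,n}$ be the average of $n$ independent replications. The gradient estimate $\widehat g_n=(\widehat G_{1,n},\ldots,\widehat G_{d,n})$ costs $dn$ replications.

### 3.1 CGE with Independent or Maximal-Coupling Sampling

A *paired run* moves from a pair of words $(x,y)$ of equal length to $(xa,yb)$, where $(a,b)$ is drawn from a coupling of $p^+(\cdot\mid x)$ and $p^-(\cdot\mid y)$. When the words reach length $m$, it reports the loss difference $\Delta=L^+(x)-L^-(y)$. Both I-CGE and MS-CGE start a paired run at $(\emptyset,\emptyset)$ and return $G=\Delta/(2c)$.

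I-CGE uses the product coupling. MS-CGE uses the standard maximal coupling (Levin and Peres 2017, Proposition 4.7). For the two current distributions $p^\pm$, set
$$
h(a)=\min\{p^+(a),p^-(a)\},\qquad \rho=\sum_a h(a),\qquad \delta=1-\rho,\qquad r^\pm=\frac{p^\pm-h}{\delta}.
$$
Thus $\delta$ is their total variation distance. The coupling is
$$
Q^{\mathrm{MS}}(a,b)=\rho\,\frac{h(a)}{\rho}\,\mathbf 1\{a=b\}+\delta\,r^+(a)\,r^-(b), \tag{2}
$$
with marginals $h+\delta r^\pm=p^\pm$. Here and below, a term with weight zero is omitted.

### 3.2 CGE with First-Switch Conditioning

FS-CGE and IA-FS-CGE first generate a *backbone* $X_0=\emptyset,X_1,\ldots,X_m$ of words shared by both systems. At event $e$, compute $h_e,\rho_e,\delta_e,r_e^\pm$ at the pair $(X_{e-1},X_{e-1})$. Then form $X_e$ by appending an action drawn from $h_e/\rho_e$. The weights are
$$
W_0=1,\qquad W_e=W_{e-1}\rho_e,\qquad w_e=W_{e-1}\delta_e,\qquad S=\sum_{e=1}^m w_e=1-W_m.
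$$
If some $\rho_e$ is zero, the backbone stops and all later weights are zero. A completed backbone has loss difference $\Delta_0=L^+(X_m)-L^-(X_m)$.

If $S>0$, an event $R$ is then selected with probabilities $q_e$ specified below. Using fresh randomness, draw $(a,b)\sim r_R^+\otimes r_R^-$ and make a maximally coupled paired run from $(X_{R-1}a,X_{R-1}b)$. Let $\Delta_R$ be the loss difference of this *continuation*. The estimator returns
$$
G=\frac{W_m\Delta_0+(w_R/q_R)\Delta_R}{2c}, \tag{3}
$$
with the second term omitted when $S=0$.

FS-CGE takes $q_e=w_e/S$. IA-FS-CGE takes
$$
q_e=(1-\gamma)\frac{w_e}{S}+\gamma\frac{w_eu_e}{\sum_\ell w_\ell u_\ell},\qquad 0\le\gamma\le1,
$$
where a fixed predictor computes multipliers $u_e\in[\underline u,\overline u]\subset(0,\infty)$ from $\xi$ and the backbone. If the predictor is trained on independent data, we condition on that data; none of our bounds depends on it. Both rules satisfy
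$$
w_R/q_R\le\Lambda S, \tag{4}
$$
with $\Lambda=1$ for FS-CGE and $\Lambda=\overline u/\underline u$ for IA-FS-CGE. We therefore treat these two estimators together.

## 4 Analysis of the Four Estimators

Let $N(x,y)$ count the positions at which the completed words $x$ and $y$ differ. The following assumptions are those of Jin and Gao, with their numbering. All constants are finite, nonnegative, and uniform in $\theta$, $j$, and $c$.

**Assumption 2.** Almost surely, each completed pair $(x,y)$ generated by the estimator, including a backbone or continuation, satisfies
$$
|L^+(x)-L^-(y)|\le L_fc+C_{\mathrm{as}}N(x,y).
$$

**Assumption 3.** For some $\kappa>0$, the MS-CGE run satisfies $\mathbb E[N]\le C_{\mathrm{sp}}c^\kappa$.

**Assumption 4.** There are $0<\alpha\le1$, $0<c_1\le c_0$, and constants $M_1,\ldots,M_m$ with the following property. For $c\le c_1$, the MS-CGE run almost surely has $\delta\le M_ec^\alpha$ at each event $e$ before which all paired actions agree.

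When Assumption 4 is not in use, set $c_1=c_0$.

### 4.1 Bias and Variance

Put $M=\sum_eM_e$ and $B=L_fc_0+C_{\mathrm{as}}m$. The estimators enter our results only through the following pair $(C,\beta)$.

| Estimator | Assumptions | $C$ | $\beta$ |
|---|---|---|---|
| I-CGE | 1, 2 | $C_{\mathrm{as}}m$ | $0$ |
| MS-CGE | 1, 2, 3 | $C_{\mathrm{as}}\sqrt{mC_{\mathrm{sp}}}$ | $\kappa/2$ |
| FS-CGE, IA-FS-CGE | 1, 2, 4 | $\Lambda MB$ | $\alpha$ |

**Theorem 1.** *Take any of the four estimators under the assumptions in its row. For $0<c\le c_1$, let $\sigma(c)=(L_f+Cc^{\beta-1})/2$. Then*
$$
\bigl|\mathbb E[\widehat G_{j,n}]-\partial_jJ(\theta)\bigr|\le\frac{L_Jc}{2},\qquad \operatorname{Var}(\widehat G_{j,n})\le\frac{\sigma(c)^2}{n},
$$
*and hence*
$$
\mathbb E\|\widehat g_n-\nabla J(\theta)\|^2\le\frac{dL_J^2c^2}{4}+\frac{d\,\sigma(c)^2}{n}. \tag{5}
$$
*For FS-CGE and IA-FS-CGE, moreover, $|G|\le\sigma(c)$ almost surely.*

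The proof is in Appendices A.1 and A.2. For MS-CGE,
$$
\sigma(c)^2\le\frac{L_f^2}{2}+\frac{C_{\mathrm{as}}^2mC_{\mathrm{sp}}}{2}\,c^{\kappa-2},
$$
which gives Theorem 1 of Jin and Gao. For the first-switch estimators with $\alpha=1$, we have $\sigma(c)=(L_f+\Lambda MB)/2$. This is the constant $C_{\mathrm{FS}}$ of their Theorem 3 when $\Lambda=1$, and the constant $C_{\mathrm{IA}}$ of their Corollary 1 when $\Lambda=\overline u/\underline u$.

Their exact variance comparison is not needed for the complexity bounds. We include it because it follows from the same recursion (Appendix A.3).

**Proposition 1** (Jin and Gao 2026, Theorem 2). *Under Assumption 2, MS-CGE and FS-CGE both have mean $D_{j,c}J(\theta)$, and*
$$
\operatorname{Var}(G^{\mathrm{MS}})-\operatorname{Var}(G^{\mathrm{FS}})=\frac{\mathbb E[S(1-S)(\Delta_R-\Delta_0)^2]}{4c^2}.
$$

### 4.2 Projected Stochastic Approximation

Starting from $\theta_0\in\Theta$, the algorithm iterates
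$$
\theta_{k+1}=\Pi_\Theta\bigl(\theta_k-\eta\,\widehat g_n(\theta_k)\bigr)
$$
with fresh replications at each step. Stationarity is measured by the gradient mapping
$$
\mathcal G_\eta(\theta)=\frac{\theta-\Pi_\Theta(\theta-\eta\nabla J(\theta))}{\eta}.
$$

**Theorem 2.** *Take any of the four estimators under the assumptions in its row. Suppose that $J\ge J_{\inf}$ on $\Theta$, and fix $0<\eta\le1/L_J$. For all sufficiently small $\epsilon>0$, one can choose $c$, $n$, and $K$ so that*
$$
\min_{0\le k<K}\mathbb E\|\mathcal G_\eta(\theta_k)\|^2\le\epsilon
$$
*and the total number of replications is*
$$
dnK=O\bigl((d/\epsilon)^{\,3-\min\{\beta,1\}}\bigr).
$$
*The implied constant depends only on $L_J$, $L_f$, $C$, $\eta$, and $J(\theta_0)-J_{\inf}$.*

Appendix A.4 gives the proof. Substituting the values of $\beta$ yields every case of Theorem 4 of Jin and Gao:
$$
\begin{array}{ll}
\text{I-CGE:}&O(d^3\epsilon^{-3}),\\[2pt]
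\text{MS-CGE with }0<\kappa<2\text{:}&O(d^{3-\kappa/2}\epsilon^{-3+\kappa/2}),\\[2pt]
\text{MS-CGE with }\kappa\ge2\text{:}&O(d^2\epsilon^{-2}),\\[2pt]
\text{FS-CGE and IA-FS-CGE with }\alpha=1\text{:}&O(d^2\epsilon^{-2}).
\end{array}
$$
For $\alpha<1$, it also gives $O((d/\epsilon)^{3-\alpha})$ for both first-switch estimators.

### 4.3 Comparison with the Original Proof

The table lists the steps on which the original complexity proof depends.

| Purpose | Jin and Gao (their appendices) | This note |
|---|---|---|
| Means | Induction on history laws (A.2), prefix-probability decomposition (A.6), reduction of IA-FS-CGE to FS-CGE (A.8) | One averaging identity, telescoped |
| Stability on the backbone | Density between two prefix measures (A.7) | One sentence on reachable words |
| Variances | Four bounds (A.3, A.7, A.9, A.10) | One pathwise inequality |
| Descent | Descent in the noisy gradient mapping, then conversion to the exact mapping by nonexpansiveness (A.10) | Descent directly in the exact mapping |
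| Batch size | Four cases (A.10) | One formula |

The argument changes in the first and fourth rows. The savings in the other rows come from notation and from treating the estimators together. We keep the elementary estimates $N^2\le mN$, $S\le\sum_e\delta_e$, and (4) from the original proof.

## 5 Conclusion

The four estimators have the same mean because they all preserve, in expectation, the difference of two value functions. Their complexity bounds differ only through the root-mean-square size $O(c^\beta)$ of the switch contribution. These two facts and a descent inequality give the complexity theorem of Jin and Gao in full. We have not revisited their variance lower bound, their criteria for switch sparsity, or their oracle allocation formulas, none of which that theorem requires.

---

# Appendix

## A Supporting Results and Proofs

### A.1 The common mean

**Lemma A.1.** *Under Assumption 2, each of the four estimators satisfies $\mathbb E[G]=D_{j,c}J(\theta)$.*

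**Proof.** Condition on $\xi$ until the last step, so that all expectations are finite sums. Let $v^\pm(x)$ be the expected final loss of system $\pm$ when it runs alone from the word $x$. Thus $v^\pm=L^\pm$ on completed words, and $v^\pm(x)=\sum_ap^\pm(a\mid x)\,v^\pm(xa)$ otherwise.

Put $V(x,y)=v^+(x)-v^-(y)$. For $|x|=|y|<m$ and any coupling $Q$ of $p^+(\cdot\mid x)$ and $p^-(\cdot\mid y)$, subtracting the two recursions gives
$$
V(x,y)=\sum_{a,b}Q(a,b)\,V(xa,yb). \tag{6}
$$
Hence a paired run started at $(x,y)$ has expected loss difference $V(x,y)$. In particular, $\mathbb E[2cG]=V(\emptyset,\emptyset)$ for I-CGE and MS-CGE.

For the first-switch estimators, write
$$
V_e=V(X_e,X_e),\qquad \mu_e=\sum_{a,b}r_e^+(a)\,r_e^-(b)\,V(X_{e-1}a,X_{e-1}b).
$$
By the previous paragraph, $\mu_e$ is the mean of $\Delta_R$ given the backbone and $R=e$. Apply (6) at $(X_{e-1},X_{e-1})$ with the coupling (2), and multiply by $W_{e-1}$. Since $X_{e-1}$ determines $W_e$, this gives
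$$
W_{e-1}V_{e-1}=\mathbb E[W_eV_e\mid X_{e-1}]+w_e\mu_e.
$$
Take expectations and sum over $e$. The sum telescopes, and $V_m=\Delta_0$, so
$$
V(\emptyset,\emptyset)=\mathbb E\Bigl[W_m\Delta_0+\sum_ew_e\mu_e\Bigr]=\mathbb E\Bigl[W_m\Delta_0+\frac{w_R}{q_R}\Delta_R\Bigr]. \tag{7}
$$
The second equality holds because, given the backbone, each event with $w_e>0$ is selected with probability $q_e>0$. By (3), we again have $\mathbb E[2cG]=V(\emptyset,\emptyset)$.

Finally, average over $\xi$. The variable $G$ is bounded by Assumption 2 and (4), and $\mathbb E[v^\pm(\emptyset)]=J(\theta\pm c\mathbf e_j)$. ∎

### A.2 Proof of Theorem 1

Applying (1) at $\theta'=\theta\pm c\mathbf e_j$ gives $|D_{j,c}J(\theta)-\partial_jJ(\theta)|\le L_Jc/2$. Together with Lemma A.1, this is the bias bound.

For the variance, we show that
$$
|2cG|\le L_fc+Z\qquad\text{for some }Z\ge0\text{ with }\mathbb E[Z^2]\le C^2c^{2\beta}. \tag{8}
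$$

For I-CGE and MS-CGE, Assumption 2 allows $Z=C_{\mathrm{as}}N$. In the first case $N\le m$. In the second, $\mathbb E[N^2]\le m\,\mathbb E[N]\le mC_{\mathrm{sp}}c^\kappa$.

For the first-switch estimators, Assumption 2 gives $|\Delta_0|\le L_fc$ and $|\Delta_R|\le B$. By (3) and (4), we may take $Z=\Lambda BS$. Given $\xi$, any word $x$ that the backbone can reach has positive probability of being reached by MS-CGE as $(x,x)$, because $Q^{\mathrm{MS}}(a,a)\ge h(a)$. Assumption 4 therefore gives $S\le\sum_e\delta_e\le Mc^\alpha$ almost surely, where the sum is over reached events. Thus $Z\le Cc^\beta$, which proves both (8) and the bound $|G|\le\sigma(c)$.

The triangle inequality in $L^2$ turns (8) into $\mathbb E[G^2]\le\sigma(c)^2$. Averaging $n$ independent replications gives the variance bound. Adding squared biases and variances over the coordinates gives (5). ∎

### A.3 Proof of Proposition 1

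The means agree by Lemma A.1. Given $\xi$, redefine $V(x,y)$ as the expected *squared* loss difference of a maximally coupled run started at $(x,y)$. This function satisfies (6) for $Q^{\mathrm{MS}}$. Apart from the values of $V$ at completed pairs, that is the only property of $V$ used to derive (7). With $W_m=1-S$ and $w_R/q_R=S$, the same derivation therefore gives
$$
\mathbb E[(2cG^{\mathrm{MS}})^2]=\mathbb E[(1-S)\Delta_0^2+S\Delta_R^2].
$$
Subtract the second moment of $2cG^{\mathrm{FS}}=(1-S)\Delta_0+S\Delta_R$. The difference is $\mathbb E[S(1-S)(\Delta_R-\Delta_0)^2]$, as claimed. ∎

### A.4 Proof of Theorem 2

**Lemma A.2.** *Under Assumption 1, let $\theta\in\Theta$, $\widehat g\in\mathbb R^d$, and $0<\eta\le1/L_J$. Then $\theta'=\Pi_\Theta(\theta-\eta\widehat g)$ satisfies*
$$
\|\mathcal G_\eta(\theta)\|^2\le\frac2\eta\bigl(J(\theta)-J(\theta')\bigr)+\|\widehat g-\nabla J(\theta)\|^2.
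$$

**Proof.** Write $g=\nabla J(\theta)$, $s=(\theta-\theta')/\eta$, and $z=\mathcal G_\eta(\theta)$. Projection onto a closed convex set satisfies $\langle u-\Pi_\Theta u,\Pi_\Theta u-t\rangle\ge0$ for all $t\in\Theta$. The choices $(u,t)=(\theta-\eta\widehat g,\ \theta-\eta z)$ and $(u,t)=(\theta-\eta g,\ \theta)$ give
$$
\langle\widehat g-s,\ s-z\rangle\ge0,\qquad\langle g-z,\ z\rangle\ge0.
$$
Add these inequalities, multiply by two, and complete the square:
$$
\|z\|^2+\|s\|^2-2\langle g,s\rangle\le2\langle\widehat g-g,\ s-z\rangle-\|s-z\|^2\le\|\widehat g-g\|^2.
$$
By (1) and $\eta L_J\le1$, we have $\|s\|^2-2\langle g,s\rangle\ge\frac2\eta\bigl(J(\theta')-J(\theta)\bigr)$, and the lemma follows. ∎

To prove the theorem, put $\bar\beta=\min\{\beta,1\}$ and $H=\bigl(L_J^2+(L_f+C)^2\bigr)/4$. Choose
$$
c=\sqrt{\frac{\epsilon}{2dH}},\qquad n=\bigl\lceil c^{2\bar\beta-4}\bigr\rceil,\qquad K=1+\Bigl\lfloor\frac{4(J(\theta_0)-J_{\inf})}{\eta\epsilon}\Bigr\rfloor,
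$$
with $\epsilon\le1$ small enough that $c\le\min\{1,c_1\}$. Then $\sigma(c)\le(L_f+C)c^{\bar\beta-1}/2$. By (5), the mean squared gradient error at each step, conditional on the past, is at most $dHc^2=\epsilon/2$.

Sum Lemma A.2 over the first $K$ steps, use $J(\theta_K)\ge J_{\inf}$, and take expectations:
$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\mathcal G_\eta(\theta_k)\|^2\le\frac{2(J(\theta_0)-J_{\inf})}{\eta K}+\frac\epsilon2\le\epsilon.
$$
The minimum over $k$ is at most this average. Since $n\le2(2dH/\epsilon)^{2-\bar\beta}$ and $K=O(1/\epsilon)$, the number of replications is $dnK=O\bigl((d/\epsilon)^{3-\bar\beta}\bigr)$. ∎
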